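\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cat}{\mathcal}
\newcommand{\fin}{\mathsf{Fin}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nerve}[1]{\mathsf N_{#1}}
\newcommand{\Yes}{\textsc{Yes}}
\newcommand{\No}{\textsc{No}}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\PCSP}{PCSP}
\DeclareMathOperator{\LC}{LC}

\title{Currying gadgets: A short proof that polymorphisms classify\\
gadget reductions between finite-template promise CSPs}
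\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One finite-template promise constraint satisfaction problem reduces to another
by a gadget exactly when their polymorphism minions admit a homomorphism in the
opposite direction, and such a reduction runs in log-space. Hadek, Jakl, and
Opr\v{s}al proved this for templates that are copresheaves of finite sets on
finite categories, a setting which includes finite relational structures.

We give a shorter proof in the same generality, in which a single chain of four
equivalences yields both implications. By currying, a gadget preserves
satisfiability if and only if it maps to a particular gadget made of powers,
and so that gadget is the only one that needs testing. The proof needs no
intermediate problem, no left Kan extension, no description of left adjoints,
and no argument about preservation of products. Its only external input is
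Reingold's theorem, which is used for the space bound alone.
\end{abstract}

\section{Introduction}

Why should polymorphisms know which gadget reductions exist? That they do is
the basis of the algebraic approach to \emph{constraint satisfaction problems
(CSPs)}. The approach goes back to Jeavons~\cite{Jeavons98} and to Bulatov,
Jeavons, and Krokhin~\cite{BJK05}. The exact criterion was found by Barto,
Opr\v{s}al, and Pinsker~\cite{BOP18} (see \cite[Section~9]{Bodirsky26} for a
recent account), and Barto, Bul\'in, Krokhin, and Opr\v{s}al~\cite{BBKO21}
extended it to \emph{promise CSPs (PCSPs)}. Hadek, Jakl, and
Opr\v{s}al~\cite{HJO26} then recognised the polymorphism minion $\pol(A,B)$ as
the right Kan extension $\Ran_A B$ and obtained the following form of the
criterion, with a shorter proof.

\begin{theorem}[cf.\ Theorem~\ref{thm:main}]\label{thm:intro}
Let $(A,B)$ and $(A',B')$ be promise templates of finite copresheaves. A gadget
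reduction from $\PCSP(A,B)$ to $\PCSP(A',B')$ exists if and only if there is a
natural transformation $\Ran_{A'}B'\to\Ran_A B$. Every gadget reduction runs in
log-space.
\end{theorem}

The proofs known to us use a different argument for each implication. The
reduction is built either by passing through an intermediate problem
(\cite[Section~3]{BBKO21}, \cite[Sections~4 and~5.5]{HJO26},
\cite[Section~1.3]{BHZ26}) or by presenting a free structure as a pp-power
\cite[Section~4]{BBKO21}. For the converse, one shows that the construction on
templates associated with a gadget commutes with powers and therefore
transports polymorphisms (\cite{BBKO21,WZ20}, \cite[Lemma~5.15]{HJO26}).

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Ingredient} & \textbf{In \cite{HJO26}} & \textbf{Here}\\
\hline
$\pol(A,B)$ is $\Ran_A B$ & Lemma 4.3 & Lemma~\ref{lem:ran}\\
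gluing in log-space & Lemmas 2.6, 5.11 & Lemma~\ref{lem:log}\\
gadget--nerve adjunction & Lemma 3.11, Prop.\ 5.7 & Lemma~\ref{lem:curry}\\
testing a reduction on two instances & Lemma 5.2 & step \eqref{eq:a}\\
\hline
left Kan extensions in $[\fin,\fin]$ & Theorem 5.14 & not needed\\
an intermediate PCSP over $[\fin,\fin]$ & Lemma 4.7, Theorem 5.14 & not needed\\
density; left adjoints come from gadgets & Props.\ 5.8, 5.12 & not needed\\
right adjoints transport polymorphisms & Lemma 5.15 & not needed\\
\hline
currying in the other variable & --- & Lemma~\ref{lem:curry}\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:intro}.}
\label{fig:comparison}
\end{figure}

\paragraph{Our contributions}
We prove Theorem~\ref{thm:intro} by one reversible calculation.
Figure~\ref{fig:comparison} compares it with \cite[Section~5]{HJO26}, the
shortest earlier proof of the full statement that we know. The saving is not
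only a matter of bypassing the intermediate problem. Once that is done, the
earlier arguments still consist of two constructions: a gadget is built from a
minion homomorphism and verified using projections, and a minion homomorphism
is built from a gadget and verified using preservation of products. We replace
both verifications by one bijection. That bijection is checked by the same two
equations as the adjunction between gadgets and nerves, which is needed anyway.

The theorem is not new, and the parts of our argument have precedents. The
gadget made of powers is the familiar long code, or indicator, construction
\cite[Section~3.3]{BBKO21}. It is known to work whenever any gadget does
\cite[Section~2.2.2]{KO22}. Dalmau and Opr\v{s}al~\cite{DO24} call it the
universal gadget and compare other reductions with it, and its universality is
deduced from the proof of the theorem in \cite[Remark~5.16]{HJO26}. Naming each
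variable of a gadget by its column of intended values is the idea behind the
canonical gadgets of Trevisan, Sorkin, Sudan, and Williamson~\cite{TSSW00}.
Finally, our two middle steps have the same form as the calculation that
describes \emph{grates} in functional programming; see
\cite[Proposition~3.31]{Optics24} and \cite[Proposition~3.4.1]{Roman20}, where
it is credited to Milewski. What we add is the observation that this
calculation, applied to gadgets, proves both directions of
Theorem~\ref{thm:intro}.

\subsection{Our approach}

Suppose that a gadget replaces a constraint of $A$ and preserves
satisfiability. Every tuple allowed by the constraint then comes with a
solution of the gadget in $A'$. Arrange these solutions in a table, with a row
for each allowed tuple and a column for each element of the gadget. Read by
rows, the table is a family of homomorphisms from the gadget to $A'$. Read by
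columns, it is one homomorphism from the gadget to a power of $A'$.

Thus the gadgets that preserve satisfiability are exactly those that map to the
gadget made of powers. Moving along such a map can only make the output
instance harder to satisfy, so the latter gadget is the best candidate. Its
solutions in $B'$ are the polymorphisms of $(A',B')$, by definition.

\subsection{Organisation of the paper}

Section~\ref{sec:prelim} fixes the definitions and proves two standard facts.
Section~\ref{sec:main} proves the theorem. The next two sections are not part
of that proof. They recover the other headline results of~\cite{HJO26}: the
equivalence with promise Label Cover on bounded domains
(Section~\ref{sec:lc}), and the transfer of the Bulatov--Zhuk theorem from
relational structures to copresheaves (Section~\ref{sec:bz}).

\section{Preliminaries}\label{sec:prelim}

We use the definitions of~\cite{HJO26}. Let $\fin$ be the category of finite
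sets, the empty set included. A \emph{finite copresheaf} is a functor
$X\colon\cat S\to\fin$ on a category with finitely many objects and morphisms.
These functors form a category $[\cat S,\fin]$. We call natural transformations
\emph{homomorphisms}, and $X\to Y$ on its own asserts that one exists. For
$\sigma\colon s\to s'$ and $x\in X(s)$ we abbreviate $X(\sigma)(x)$ to
$\sigma x$. Throughout, $\cat S$ and $\cat T$ are finite categories.

For example, digraphs with parallel edges allowed are the copresheaves on
$E\rightrightarrows V$. More generally, a relational structure is a copresheaf
with one object for the domain, one for each relation, and the coordinate
projections as arrows.

\begin{definition}[Promise CSP]
A \emph{promise template} is a pair $A,B\in[\cat S,\fin]$ with $A\to B$. The
instances of $\PCSP(A,B)$ are the copresheaves $X\in[\cat S,\fin]$. The answer
is \Yes{} when $X\to A$ and \No{} when $X\not\to B$. We put
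$\CSP(A)=\PCSP(A,A)$.
\end{definition}

\subsection{Polymorphisms and Kan extensions}

For a finite set $N$, the power $A^N$ sends $s$ to the set of maps
$a\colon N\to A(s)$. A map $\pi\colon N\to N'$ induces a homomorphism
$A^\pi\colon A^{N'}\to A^N$, $a\mapsto a\circ\pi$. The \emph{polymorphism
minion} is the functor $\pol(A,B)\colon\fin\to\fin$ that sends $N$ to
$\hom(A^N,B)$ and $\pi$ to precomposition with $A^\pi$.

The next lemma says that $\pol(A,B)$ has the universal property which defines
$\Ran_A B$, so we identify the two. It is a case of the usual formula for Kan
extensions \cite[Chapter~X]{MacLane}; see also \cite[Lemma~4.4]{BBKO21} and
\cite[Lemma~4.3]{HJO26}.

\begin{lemma}\label{lem:ran}
For $A,B\in[\cat S,\fin]$ and $M\colon\fin\to\fin$ there is a bijection,
natural in $M$ and $B$,
\[
  \hom(M\circ A,B)\simeq\hom(M,\pol(A,B)).
\]
\end{lemma}

\begin{proof}
An element of the right-hand side assigns a value $\xi(m,a)\in B(s)$ to each
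$m\in M(N)$ and $a\colon N\to A(s)$, subject to
\[
  \xi(M(\pi)m,\,a')=\xi(m,\,a'\circ\pi)
  \qquad\text{and}\qquad
  \xi(m,\,A(\sigma)\circ a)=\sigma\,\xi(m,a)
\]
for all $\pi\colon N\to N'$, $a'\colon N'\to A(s)$, and
$\sigma\colon s\to s'$. With $\pi=a$ and $a'=\id$, the first equation gives
\[
  \xi(m,a)=d_s(M(a)m),\qquad\text{where } d_s=\xi(-,\id_{A(s)}).
\]
Conversely, any maps $d_s\colon M(A(s))\to B(s)$ define by this formula a
solution of the first equation, from which they are recovered at $a=\id$. In
terms of $d$, the second equation reads
$d_{s'}(M(A(\sigma))m')=\sigma\,d_s(m')$, where $m'=M(a)m$ ranges over all of
$M(A(s))$. This says that $d$ is a homomorphism $M\circ A\to B$. The formula
for $d$ is visibly natural in $M$ and $B$.
\end{proof}

\subsection{Gadgets}

A \emph{gadget} is a functor $G\colon\cat S^\op\to[\cat T,\fin]$. For
$\sigma\colon s\to s'$ and $g\in G(s')(t)$ we write $g\sigma\in G(s)(t)$ for
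the image of $g$ under $G(\sigma)$. To apply $G$ to $X\in[\cat S,\fin]$, take a
copy of $G(s)$ for each $x\in X(s)$ and glue the copies together:
\begin{equation}\label{eq:glue}
  \widehat G(X)(t)=\Bigl(\coprod_{s\in\cat S}X(s)\times G(s)(t)\Bigr)\Big/{\sim},
  \qquad (\sigma x,g)\sim(x,g\sigma).
\end{equation}
Here $\sim$ is the equivalence relation generated by the displayed pairs. The
morphisms of $\cat T$ act on the second coordinate, and they respect $\sim$
because each $G(\sigma)$ is a homomorphism. This is the colimit called the
Yoneda extension in \cite[Section~5.2]{HJO26}, written out in elements.

\begin{definition}[Gadget reduction]\label{def:reduction}
Let $(A,B)$ and $(A',B')$ be promise templates on $\cat S$ and $\cat T$,
respectively. We call $\widehat G$ a \emph{gadget reduction} from $\PCSP(A,B)$
to $\PCSP(A',B')$ if every $X\in[\cat S,\fin]$ satisfies
\[
  X\to A\implies\widehat G(X)\to A'
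  \qquad\text{and}\qquad
  \widehat G(X)\to B'\implies X\to B.
\]
\end{definition}

For the space bound we use Reingold's theorem~\cite{Reingold08}: \emph{whether
two given vertices of an undirected graph are joined by a path can be decided
in log-space.}

\begin{lemma}\label{lem:log}
The copresheaf $\widehat G(X)$ is computable in log-space from the tables of
$G$ and $X$.
\end{lemma}

\begin{proof}
For each $t$, the elements of $\widehat G(X)(t)$ are the components of the
undirected graph whose vertices are the triples $(s,x,g)$ and whose edges are
the generating pairs in~\eqref{eq:glue}. A triple has a logarithmic-size name,
and adjacency is read off the tables. By Reingold's theorem we can find the
least triple in the component of any given triple. Output these least triples.
For $\tau\colon t\to t'$, output as the image of $(s,x,g)$ the least triple in
the component of $(s,x,\tau g)$.
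\end{proof}

\section{Currying classifies gadget reductions}\label{sec:main}

We now prove \cite[Theorem~5.1]{HJO26}, which contains Theorems~1.2 and~4.1 of
that paper.

\begin{theorem}\label{thm:main}
For promise templates $A,B\in[\cat S,\fin]$ and $A',B'\in[\cat T,\fin]$ on
finite categories, the following conditions are equivalent.
\begin{enumerate}
  \item There is a gadget reduction from $\PCSP(A,B)$ to $\PCSP(A',B')$.
  \item $\Ran_{A'}B'\to\Ran_A B$, that is, $\pol(A',B')\to\pol(A,B)$.
\end{enumerate}
Moreover, every such gadget reduction is computable in log-space.
\end{theorem}

\subsection{One table, three readings}

\begin{definition}[Nerves and power gadgets]
Let $G\colon\cat S^\op\to[\cat T,\fin]$ be a gadget, $X\in[\cat S,\fin]$, and
$Y\in[\cat T,\fin]$.
\begin{itemize}
  \item The \emph{nerve} $\nerve G Y\in[\cat S,\fin]$ sends $s$ to
    $\hom(G(s),Y)$ and $\sigma$ to precomposition with $G(\sigma)$.
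  \item The \emph{power gadget} $Y^X\colon\cat S^\op\to[\cat T,\fin]$ sends $s$
    to $Y^{X(s)}$ and $\sigma$ to $Y^{X(\sigma)}$.
\end{itemize}
\end{definition}

Comparing definitions, for every $Z\in[\cat T,\fin]$ we have the equality
\begin{equation}\label{eq:nerve-pol}
  \nerve{Y^X}Z=\pol(Y,Z)\circ X.
\end{equation}
The first bijection below is the classical adjunction of Kan~\cite{Kan58}. The
second comes from currying in the other variable.

\begin{lemma}[Currying]\label{lem:curry}
For $G$, $X$, and $Y$ as above,
\[
  \hom(\widehat G(X),Y)\simeq\hom(X,\nerve G Y)\simeq\hom(G,Y^X).
\]
\end{lemma}

\begin{proof}
Consider tables with an entry $h(x,g)\in Y(t)$ for all $s$, $t$, $x\in X(s)$,
and $g\in G(s)(t)$. Such a table can be read as
\[
  (x,g)\mapsto h(x,g),\qquad x\mapsto h(x,-),\qquad\text{or}\qquad
  g\mapsto h(-,g).
\]
Under the respective reading, each of the three sets consists of the tables
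that satisfy
\[
  h(x,\tau g)=\tau\,h(x,g)\qquad\text{and}\qquad h(\sigma x,g)=h(x,g\sigma)
\]
for all morphisms $\tau$ of $\cat T$ and $\sigma$ of $\cat S$, and all $x$ and
$g$ of the appropriate sorts. Indeed, the first equation is naturality in $t$
under every reading. The second says that $h$ respects $\sim$ under the first
reading, and it is naturality in $s$ under the other two.
\end{proof}

\subsection{Four equivalences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U=(A')^A$. We claim that
\begin{align}
  \text{condition 1}
  &\iff \text{some gadget $G$ has } A\to\nerve G A' \text{ and } \nerve G B'\to B
     \tag{a}\label{eq:a}\\
  &\iff \text{some gadget $G$ has } G\to U \text{ and } \nerve G B'\to B
     \tag{b}\label{eq:b}\\
  &\iff \nerve U B'\to B \tag{c}\label{eq:c}\\
  &\iff \pol(A',B')\to\pol(A,B). \tag{d}\label{eq:d}
\end{align}

\eqref{eq:a} By Lemma~\ref{lem:curry}, Definition~\ref{def:reduction} asks that
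$X\to A$ imply $X\to\nerve G A'$, and that $X\to\nerve G B'$ imply $X\to B$. In
one direction take $X=A$ and $X=\nerve G B'$, respectively. In the other,
compose.

\eqref{eq:b} This is the second bijection of Lemma~\ref{lem:curry}.

\eqref{eq:c} Precomposition with a homomorphism $G\to U$ gives
$\nerve U B'\to\nerve G B'\to B$. For the converse take $G=U$.

\eqref{eq:d} By~\eqref{eq:nerve-pol} we have $\nerve U B'=\pol(A',B')\circ A$,
so this is Lemma~\ref{lem:ran}.

The space bound is Lemma~\ref{lem:log}.
\end{proof}

Step~\eqref{eq:a} is the standard test for reductions given by adjoints
\cite{WZ20,KOWZ23}. Step~\eqref{eq:c} also shows that $\widehat U$ is a
reduction whenever any gadget reduction exists.

\begin{example}
Let $A=K_5$ and $A'=C_5$, viewed as symmetric digraphs, and let $G$ be the
well-known gadget that replaces each edge by a path with three edges. Identify
the vertex sets of $K_5$ and $C_5$. For each of the $20$ ordered pairs of
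distinct vertices, choose a walk of length three between them in $C_5$. These
walks form a $20\times4$ table of vertices. Its rows describe a homomorphism
$K_5\to\nerve G C_5$. Its four columns are vertices of $C_5^{20}$ which form a
walk there, and this walk is the component $G(E)\to U(E)$ in step~\eqref{eq:b}.
\end{example}

\begin{remark}
Every proof of the log-space statement has to use or reprove Reingold's
theorem, because of the familiar behaviour of equality constraints
(cf.~\cite{ABISV09}). To see this, add arrows $P\to V\leftarrow Q$ to the
category $E\rightrightarrows V$. Let $A(E)=A(V)=\{0,1\}$, $A(P)=\{0\}$, and
$A(Q)=\{1\}$, with all arrows acting as inclusions, and let $A'$ be $A$ with
$E$ removed. Then $\pol(A',A')\simeq\pol(A,A)$. The problem $\CSP(A')$ asks
whether two sets of vertices are disjoint, whereas $\CSP(A)$ asks whether no
undirected path joins them. A log-space reduction from the latter to the former
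puts undirected connectivity in log-space.
\end{remark}

\section{Label Cover via currying}\label{sec:lc}

The proof above did not pass through Label Cover, but the same lemmas give the
equivalence with it \cite[Theorem~3.12]{BBKO21}, \cite[Theorem~4.5]{HJO26}. A
\emph{solution} of a functor $D\colon\cat J\to\fin$ on a finite category is a
homomorphism $1\to D$, where $1$ is the constant one-point functor. For
$M\colon\fin\to\fin$, the problem $\LC(M)$ takes $\cat J$ and $D$ as input. The
answer is \Yes{} when $1\to D$ and \No{} when $1\not\to M\circ D$. In
\cite{HJO26} this problem is written $\PCSP_{\mathit{sat}}(\id,M)$.

\begin{theorem}
Let $A,B\in[\cat S,\fin]$ be a promise template and let $M=\pol(A,B)$. Then
$\PCSP(A,B)$ reduces to $\LC(M)$ in log-space. There is also a reduction in the
opposite direction, which runs in log-space on inputs whose sets $D(i)$ have
size bounded by a constant.
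\end{theorem}

\begin{proof}
Given $X$, form the category whose objects are the pairs $(s,x)$ with
$x\in X(s)$ and whose morphisms are the $\sigma\colon(s,x)\to(s',\sigma x)$ for
$\sigma\colon s\to s'$. Put $D(s,x)=A(s)$ and $D(\sigma)=A(\sigma)$. This takes
log-space. For any $F\colon\fin\to\fin$, the solutions of $F\circ D$ are, by
definition, the homomorphisms $X\to F\circ A$. With $F=\id$ we see that \Yes{}
instances are preserved. With $F=M$ we see that \No{} instances are preserved,
since $M\circ A\to B$ by Lemma~\ref{lem:ran}.

Given $D$, let $G$ be the power gadget $A^D$ and output $\widehat G(1)$. A
solution $1\to D$ induces $G\to A^1$, so $\widehat G(1)\to A$ by
Lemma~\ref{lem:curry}. By the same lemma and~\eqref{eq:nerve-pol}, we have
$\widehat G(1)\to B$ if and only if $1\to M\circ D$. When the sets $D(i)$ have
bounded size, the tables of $G$ can be written in log-space, and
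Lemma~\ref{lem:log} applies.
\end{proof}

\section{The dichotomy for copresheaves}\label{sec:bz}

We finish with \cite[Theorem~1.3]{HJO26}. As in that paper, we do not reprove
the theorem of Bulatov~\cite{Bulatov17} and Zhuk~\cite{Zhuk20}. We use it in
the following form (for the formulation see \cite{BOP18,BBKO21}): \emph{if
$\mathbf C$ is a non-empty finite relational structure of finite signature, and
there is no natural transformation $\pol(\mathbf C,\mathbf C)\to\id$ of
functors on non-empty finite sets, then $\CSP(\mathbf C)$ is in $\mathsf P$.}

\begin{corollary}
Let $A$ be a finite copresheaf. If $\Ran_A A\to\id$, then $\CSP(A)$ is
$\mathsf{NP}$-complete. Otherwise it is in $\mathsf P$.
\end{corollary}

\begin{proof}
Membership in $\mathsf{NP}$ is clear. Lemma~\ref{lem:ran} gives
$\id\to\pol(K_3,K_3)$. So if $\pol(A,A)\to\id$, then Theorem~\ref{thm:main}
reduces $3$-colouring to $\CSP(A)$.

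Assume now that $\pol(A,A)\not\to\id$. We use the product encoding of
\cite{BJ03} and \cite[Definition~6.2]{HJO26}, leaving out the empty sorts. Let
$S_0$ be the set of objects $s$ with $A(s)\ne\emptyset$. A morphism that starts
in $S_0$ also ends there. Let $\mathbf C$ have domain $\prod_{s\in S_0}A(s)$
and a relation $E_\sigma=\{(c,c')\mid\sigma c_s=c'_{s'}\}$ for each
$\sigma\colon s\to s'$ with $s\in S_0$.

An instance $X$ with an element of a sort outside $S_0$ can be rejected. For
any other instance, take a variable $(s,x)$ for each $x\in X(s)$, and impose
all constraints $E_\sigma((s,x),(s',\sigma x))$. An assignment $v$ satisfies
them exactly when the maps $x\mapsto v(s,x)_s$ form a homomorphism $X\to A$.
Every homomorphism arises in this way, since the unused coordinates can be
filled arbitrarily. It therefore suffices to show that $\CSP(\mathbf C)$ is in
$\mathsf P$.

Polymorphisms of $A$ act coordinatewise on $\mathbf C$, which gives
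$\pol(A,A)\to\pol(\mathbf C,\mathbf C)$. Suppose that
$\pol(\mathbf C,\mathbf C)$ maps to $\id$ on non-empty sets. Then so does
$\pol(A,A)$. An element of $\pol(A,A)(\emptyset)$ would give an element of
$\pol(A,A)(\{0,1\})$ fixed by the transposition, and hence a fixed point of the
transposition in $\{0,1\}$. So $\pol(A,A)(\emptyset)$ is empty, and the
transformation extends to all of $\fin$, contrary to our assumption. The
Bulatov--Zhuk theorem thus applies to $\mathbf C$.
\end{proof}

\section{Conclusion}

The universality of the power gadget can be established before polymorphisms
are mentioned, since it amounts to transposing a table. Polymorphisms then
enter as the solutions of that gadget, and the classification of gadget
reductions follows from the defining property of the right Kan extension.

\paragraph{Beyond gadgets}
Step~\eqref{eq:b} depends on the solutions of the individual gadgets fitting
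into one table. The more general reductions of \cite{KOWZ23,DO24} come with no
such table, and our argument does not cover them. It would be interesting to
know whether the recent description of $k$-consistency reductions by
minions~\cite{BHZ26} can be reached by a similar calculation.

\end{document}
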